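# Sharp window bounds for scale-free incremental multi-objective descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental central descent method of Oliveira and Takahashi evaluates one of $m$ gradients per iteration and steers by the last $m$ normalized gradients. We determine how far this window can be shortened. We consider all rules whose direction is a bounded function of the last $w$ normalized gradients and of a finite-state schedule independent of the problem. Step-sizes are non-increasing, square-summable and non-summable. In dimension at least two, the global guarantee of the method can be retained if and only if $w$ is at least the largest odd integer not exceeding $m$. Shorter windows retain a weaker guarantee, in which the norm of the central descent direction must reach a level $R$ instead of being unbounded. Every $R<\sqrt{w+1}$ is attainable, and no $R>\sqrt{w+1}$ is attainable once $m$ and the dimension are large. For fixed $w$ and non-integer $R^2<w+1$, the unavoidable slowdown in dimension above $\lfloor R^2\rfloor$ is of order $m^{\lfloor R^2\rfloor-1}$. The obstructions persist on smooth coercive objectives for continuous, isotropic, symmetric rules that descend when all objectives coincide. Outside the class of window rules, one accumulated vector and a counter restore the full guarantee.

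## 1 Introduction

This paper concerns the search for critical points of a map $F=[f_1,\dots,f_m]^T:\mathbb R^n\to\mathbb R^m$, with $n\ge2$, whose components have $L$-Lipschitz gradients. As in [7], a point is *critical* if no direction has a negative inner product with all $m$ gradients. Where the gradients are non-null we write $u_i(x)=-\nabla f_i(x)/\|\nabla f_i(x)\|$. Oliveira and Takahashi [15] introduced the *central descent direction*

$$V_c(x)=\arg\min\{\|V\| : \langle u_i(x),V\rangle\ge1\text{ for } i=1,\dots,m\}. \tag{1}$$

We put $\|V_c(x)\|=\infty$ when (1) is infeasible. This norm is at least 1, and large values indicate proximity to criticality. Since (1) ignores the lengths of the gradients, it is *scale-free*: the objectives need not be measured in comparable units.

Algorithm 2 of [15] refreshes one gradient per iteration, in cyclic order, and solves (1) with the $m$ latest gradients. Theorem 3.1 of [15] states that, with vanishing non-summable step-sizes, one of the following holds for $R=\infty$:

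$$\text{(i) }\liminf_k\min_i\|\nabla f_i(x_k)\|=0,\qquad \text{(ii) }\limsup_k\|V_c(x_k)\|\ge R,\qquad \text{(iii) }\liminf_k\max_i f_i(x_k)=-\infty. \tag{2}$$

If an infeasible subproblem is treated as a null step, that method is the case $w=m$ of the following template.

> **Algorithm 1: Window rule**
>
> Initialize $x_1$ and arbitrary unit vectors $\hat u_{2-w},\dots,\hat u_0$. For $k=1,2,\dots$:
> 1. The state $\omega_k$ of a schedule names an objective $t$.
> 2. Stop if $\nabla f_t(x_k)=0$. Otherwise set $\hat u_k=u_t(x_k)$.
> 3. Set $x_{k+1}=x_k+\alpha_kD_{\omega_k}(\hat u_{k-w+1},\dots,\hat u_k)$.

The maps $D_\omega$ are arbitrary, with values in the unit ball, and may be designed with knowledge of $m$ and $n$. The schedule is a finite irreducible Markov chain independent of the problem. This covers cyclic order, independent sampling, random reshuffling and mini-batches.

**Problem description.** The authors of [15] close by asking whether the growth of their memory cost with $m$ can be mitigated or removed. The most direct attempt is to keep fewer gradients. It is not obviously hopeless, because the iterate averages many steps, and a step that harms an objective can be compensated later. We ask:

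**Q1.** *What is the shortest window that retains (2) with $R=\infty$?*

**Q2.** *Which levels $R$ can a window of fixed length guarantee, and at what speed?*

**Q3.** *Do the obstructions disappear when the objectives are bounded from below?*

We use non-increasing, square-summable, non-summable step-sizes. Theorem 3.2 answers **Q1**: no gradient can be dropped when $m$ is odd, and exactly one can be dropped when $m$ is even.

Theorem 3.4 answers **Q2** for large $m$ and $n$, apart from boundary values of $R$. The threshold is $\sqrt{w+1}$. Below it, the best speed loses a factor of order $m$ each time $R^2$ passes an integer.

For **Q3**, Theorem 3.5 treats continuous isotropic rules that descend on identical objectives. Such a rule can be trapped away from criticality on smooth coercive objectives unless one fixed objective is never harmed on average. If the rule treats the objectives symmetrically, all our impossibility results therefore remain in force.

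**Paper layout.** The rest of this section reviews earlier work. Section 2 defines the mean direction of a rule and relates it to (2). Section 3 proves the main results and ends with a method that replaces the window by one accumulated vector. Section 4 discusses what remains open. An auxiliary lemma is proved in the appendix.

### 1.1 On objective sampling and scale-free aggregation

Scale-free aggregation of all the gradients is used in multi-task learning [13], and normalization is combined with sampling of objectives in federated learning [9]. Multi-gradients computed from samples are known to be biased [11]. The objective-sampling method of [19] keeps $m$ weights and uses gradient lengths, so it lies outside our class. Convergence of rules that see the whole Jacobian, in particular rules that conflict with no objective, is studied in [8, 16]. Theorem 3.5 goes the other way and derives an absence of conflict from convergence.

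The closest negative results known to us concern different questions. Sampaio [17] bounds rates of convergence, and Letcher [10] proves non-convergence in games where each player controls its own variables. Dagan, Kur and Shamir [6] bound the memory needed to find a linear separator in one pass. A window rule has unlimited passes and accumulates its answer in the iterate, so their bound does not apply. We know of no earlier necessary window length for (2).

Several of our tools are borrowed. The lower bounds use the polynomial method [12, 14]. The rule in Section 3.2 uses the relaxation step of [1], and its count of about $R^2$ relevant gradients parallels core-sets for balls [2]. Theorem 3.5 is an analogue of the veto theorems of social choice [5], with local cycles in the spirit of [18]. Its proof uses rank-one connections between Jacobians, as in [3], and the ODE method [4].

## 2 The mean direction of a window rule

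A *profile* is a tuple $u=(u_1,\dots,u_m)$ of unit vectors. For any tuple of unit vectors, let $\rho(u)$ be the optimal value of (1). The minimax theorem gives

$$\frac1{\rho(u)}=\max_{\|v\|\le1}\min_i\langle u_i,v\rangle=\min\{\|y\|:y\in\operatorname{conv}(u_1,\dots,u_m)\}, \tag{3}$$

so $1/\rho$ is continuous.

Step-sizes are *admissible* if they are positive and non-increasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. A rule *attains level* $R\in(1,\infty]$ if, for every problem, initialization and admissible sequence, almost surely it stops or satisfies (2).

By passing to the chain of blocks of $w$ consecutive states, we may assume that a state $\omega$ determines the indices $t_1(\omega),\dots,t_w(\omega)$ in the window. Let $\pi$ be the stationary distribution. The *mean direction* and the *speed* of the rule are

$$\Phi(u)=\sum_\omega\pi_\omega D_\omega(u_{t_1(\omega)},\dots,u_{t_w(\omega)}),\qquad \sigma=\sup_{\|v\|=1}\langle v,\Phi(v,\dots,v)\rangle .$$

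The speed is the best mean progress, per unit of step-size, on identical linear objectives. The method of [15] has speed 1.

We have $\|\Phi\|\le1$. Moreover $\Phi$ is *$w$-local*, meaning that it is a sum of maps that each depend on at most $w$ entries of the profile. Objective $i$ is *protected at level $R$* if $\langle u_i,\Phi(u)\rangle\ge0$ whenever $\rho(u)<R$. We call a rule

- *continuous* if each $D_\omega$ is continuous on the windows with $\rho<\infty$;
- *isotropic* if $\Phi(Qu_1,\dots,Qu_m)=Q\Phi(u)$ for all orthogonal $Q$;
- *symmetric* if $\Phi$ is invariant under a transitive group of permutations of the objectives, such as the cyclic shifts.

For small steps the iterates follow the *mean flow* $\dot x=\Phi(u(x))$. The next lemma, proved in Appendix A, gives the two forms of this fact that we need.

**Lemma 2.1.** *Let the step-sizes be admissible.*

1. *Almost surely, $\sum_k\alpha_k(\mathbf 1[\omega_k=\omega]-\pi_\omega)$ converges for every $\omega$. In particular*
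$$\mathcal E=\max_\omega\sup_{k\le l}\Big|\sum_{j=k}^l\alpha_j(\mathbf 1[\omega_j=\omega]-\pi_\omega)\Big|<\infty .$$
2. *Let the rule be continuous, let $\Gamma\subset\mathbb R^n$ be compact, and let $0<r_0<r$ and $T>0$. Suppose that the gradients are non-null and $\|V_c\|<\infty$ on the closed $2r$-neighborhood $K$ of $\Gamma$. Suppose also that every solution of the mean flow starting within $r_0$ of $\Gamma$ stays within $r$ of $\Gamma$ during $[0,T]$, and is within $r_0/2$ at time $T$. Then there is a $\delta>0$, independent of the step-sizes, such that $x_1\in\Gamma$ and $\alpha_1+\mathcal E\le\delta$ imply $x_k\in K$ for all $k$.*

The guarantee (2) now becomes a sign condition.

**Proposition 2.2.** *If a rule attains level $R$, then*

$$\langle u_i,\Phi(u)\rangle>0\quad\text{for all } i \text{ and all profiles with }\rho(u)<R. \tag{4}$$

*Conversely, a continuous rule satisfying (4) attains level $R$.*

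*Proof.* Given $u$ with $\rho(u)<R$, take $f_i(x)=-\langle u_i,x\rangle$. The rule never stops, and (i) and (ii) fail. By Lemma 2.1(1), $x_{k+1}-(\alpha_1+\dots+\alpha_k)\Phi(u)$ is almost surely bounded. Hence (iii) forces (4).

For the converse, consider an infinite run on which the series of Lemma 2.1 converge and (i) and (ii) fail. For large $k$ we have $\|\nabla f_i(x_k)\|\ge c>0$ for all $i$, and $\|V_c(x_k)\|\le R'<R$. By compactness, $\langle u_i,\Phi(u)\rangle\ge\gamma>0$ on $\{\rho\le R'\}$.

Fix a small $\tau>0$ with $L\tau\le c\gamma/4$. Split the late iterations into consecutive blocks whose step-sizes have sum $s\in[\tau,2\tau]$. In a late block starting at $x_k$, every window entry was evaluated within $3\tau$ of $x_k$. It therefore differs from the corresponding $u_i(x_k)$ by at most $6L\tau/c$.

By continuity and compactness, we may choose $\tau$ so that these differences change each $D_\omega$ by at most $\gamma/8$. The tails of the series tend to zero. Hence the displacement in a late block is $s(\Phi(u(x_k))+e)$ with $\|e\|\le\gamma/4$, and its length is at most $s$. Each $f_i$ changes by at most

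$$-\tfrac34c\gamma s+\tfrac12Ls^2\le-\tfrac12c\gamma s .$$

Summing over the blocks gives (iii). ∎

In particular, a rule attaining level $R$ has positive speed and protects every objective at that level. Our lower bounds show when these two properties are incompatible with locality.

## 3 Limits of window rules

### 3.1 The shortest window with global guarantees

Let $m_{\rm odd}$ be the largest odd integer not exceeding $m$.

**Lemma 3.1.** *Let $\Phi$ be $w$-local, with $\|\Phi\|\le1$, and let it protect every objective at level $\infty$. If $w<m_{\rm odd}$, then $\sigma=0$.*

*Proof.* If $m$ is even, give the last two objectives the same vector. This preserves locality, protection and speed, so we may assume that $m$ is odd and $w<m$.

Take unit vectors $v,v'$ with $\delta=\|v+v'\|>0$. For $S\subseteq\{1,\dots,m\}$, let $u^S$ have the entry $v'$ on $S$ and $v$ elsewhere. Both vectors have inner product $\delta^2/2$ with $v+v'$, so $\rho(u^S)<\infty$. Each term of $\Phi$ ignores some entry, and therefore

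$$\sum_S(-1)^{|S|}\Phi(u^S)=0. \tag{5}$$

If $|S|$ is even, then $u^S$ contains $v$ because $m$ is odd. Thus $\langle v,\Phi(u^S)\rangle\ge0$. If $|S|$ is odd, then $u^S$ contains $v'$. Thus $\langle v,\Phi(u^S)\rangle\le\langle v+v',\Phi(u^S)\rangle\le\delta$. Equation (5) now gives

$$0\le\langle v,\Phi(v,\dots,v)\rangle\le2^{m-1}\delta .$$

Since $n\ge2$, we may let $v'\to-v$. ∎

**Theorem 3.2.** *For $n\ge2$, a rule with window $w$ attaining level $\infty$ exists if and only if $w\ge m_{\rm odd}$. When it exists, it can be chosen continuous, isotropic and symmetric.*

*Proof.* Necessity follows from Proposition 2.2 and Lemma 3.1. For sufficiency, let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$\Psi(u)=\mathbb E\Big[\xi\prod_{i=1}^m\mathbf 1[\langle u_i,\xi\rangle>0]\Big],\qquad \Psi_S(u)=\mathbb E\Big[\xi\prod_{i\in S}\operatorname{sgn}\langle u_i,\xi\rangle\Big].$$

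If $\rho(u)<\infty$, the cone of descent directions is open and non-empty. Hence $\langle u_i,\Psi(u)\rangle>0$ for every $i$.

Expanding the product gives $\Psi=2^{-m}\sum_S\Psi_S$. The substitution $\xi\mapsto-\xi$ shows that $\Psi_S=0$ for even $|S|$, as in the classical parity reduction for Gaussian orthant probabilities. Each $\Psi_S$ is continuous by dominated convergence, and $\|\Psi_S\|\le\mathbb E|\xi_1|\le1$.

The rule works in rounds of $w$ iterations. It draws a uniformly random set $S$ of odd size, so $|S|\le m_{\rm odd}\le w$. It evaluates the members of $S$, repeating one if necessary to fill the round. It moves only in the last iteration of the round, along $\Psi_S$. The mean direction is $2\Psi/w$, so Proposition 2.2 applies. ∎

### 3.2 A $\sqrt{w+1}$ threshold for short windows

The next lemma adds dissenting objectives one at a time. To accommodate one dissenter among $m$, the mean direction must react strongly to a small change in the population of gradients. For a local rule this is possible only if the mean direction is much larger elsewhere.

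**Lemma 3.3.** *Let $\Phi$ be $w$-local, with $\|\Phi\|\le1$, and let it protect every objective at a finite level $R$. Let $q$ be an integer with $1\le q<R^2$ and $n\ge q+1$. Put*

$$\eta=\frac1q-\frac1{R^2},\qquad \theta=\frac{2w^2}{\eta m}.$$

*Then $\sigma\le\theta^{q-1}$. If moreover $q>w$ and $3^q\theta^{q-w}<1$, then $\sigma=0$.*

*Proof.* Let $\mathcal P_\ell$ be the set of probability measures supported on at most $\ell$ unit vectors whose pairwise inner products are at least $-\eta$. For $\ell\le q$, a convex combination of such vectors with weights $\lambda$ has squared norm at least

$$(1+\eta)\|\lambda\|^2-\eta\ \ge\ \frac{1+\eta}{q}-\eta\ >\ \frac1{R^2}.$$

By (3), every profile with entries in such a support has $\rho<R$.

Let $\bar\Phi(P)$ be the expectation of $\Phi(u)$ when the $m$ entries are drawn independently from $P$. Put

$$M_\ell=\sup_{P\in\mathcal P_\ell}\|\bar\Phi(P)\| .$$

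Then $0\le\sigma\le M_1\le M_2\le\dots\le1$. We first show that

$$M_\ell\le\theta M_{\ell+1}\qquad(1\le\ell<q). \tag{6}$$

Take $P\in\mathcal P_\ell$ with $\bar\Phi(P)\ne0$, and let $y=\bar\Phi(P)/\|\bar\Phi(P)\|$. Since $n\ge\ell+2$, there is a unit vector $e$ orthogonal to $y$ and to the support of $P$. Define

$$z=-\eta y+\sqrt{1-\eta^2}\,e,\qquad P_t=(1-t)P+t\delta_z,\qquad p(t)=\langle z,\bar\Phi(P_t)\rangle .$$

For $t\in[0,1]$ we have $P_t\in\mathcal P_{\ell+1}$, so $|p(t)|\le M_{\ell+1}$. By locality, $p$ is a polynomial of degree at most $w$.

Write $\mathbb E_i$ for the expectation with $u_i=z$ and the other entries drawn from $P$. Differentiating the product measure and using the protection of each objective gives

$$p'(0)=\sum_{i=1}^m\big(\mathbb E_i\langle z,\Phi(u)\rangle-p(0)\big)\ \ge\ -m\,p(0)=m\eta\|\bar\Phi(P)\| .$$

Markov's inequality states that a polynomial of degree at most $w$ satisfies $\max_{[0,1]}|p'|\le2w^2\max_{[0,1]}|p|$. This proves (6), and hence $\sigma\le\theta^{q-1}$.

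Now let $q>w$. We claim that

$$M_q\le3^qM_w. \tag{7}$$

Fix the support of some $P\in\mathcal P_q$. By locality, $\bar\Phi$ is a polynomial of degree at most $w$ in the masses. Multiplying its terms by powers of the total mass turns it into a homogeneous polynomial $H$ of degree $w$.

Let $H_S$ collect the monomials that involve exactly the masses in $S$. Then $H_S=0$ for $|S|>w$. Let $P|_{S'}$ denote $P$ with the masses outside $S'$ set to zero. Inclusion–exclusion gives

$$H_S(P)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}H(P|_{S'}).$$

For $|S'|\le w$, homogeneity gives $\|H(P|_{S'})\|\le P(S')^wM_w\le M_w$. Therefore $\|H(P)\|\le\sum_S2^{|S|}M_w\le3^qM_w$, which proves (7).

Together, (6) and (7) give $M_w\le3^q\theta^{q-w}M_w$. If $3^q\theta^{q-w}<1$, then $M_w=0$, and so $\sigma=0$. ∎

**Theorem 3.4.** *Let $1<R<\infty$ and consider rules with window $w$.*

1. *If $R^2<w+1$, then for all $m$ and $n$ some continuous, isotropic, symmetric rule attains level $R$.*
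2. *If $R^2>w+1$, $n\ge w+2$ and $m>2w^23^{w+1}\big(\frac1{w+1}-\frac1{R^2}\big)^{-1}$, then no rule attains level $R$.*
3. *If $n\ge2w+1$ and $m>72w^3$, then no rule attains level $2\sqrt w$.*
4. *Let $q$ be an integer with $q<R^2<q+1\le w+1$, and let $n\ge q+1$. The supremum $\sigma^*$ of the speeds of rules attaining level $R$ satisfies*
$$(2\sqrt q)^{-q}\,m^{1-q}\ \le\ \sigma^*\ \le\ \Big(\frac{2w^2}{1/q-1/R^2}\Big)^{q-1}m^{1-q}.$$

*Proof.* Parts 2 and 3 follow from Proposition 2.2 and Lemma 3.3, with $q=w+1$ and $q=2w$ respectively. In the second case $\theta=8w^3/m<1/9$. The same two results give the upper bound in part 4.

It remains to construct a rule when $R^2<w+1$. Put

$$q=\lfloor R^2\rfloor\le w,\qquad \delta=1-R/\sqrt{q+1}\in(0,1),\qquad B=2m\sqrt q .$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $(-\infty,0]$ and equal to 0 on $[\delta,\infty)$. The schedule samples objectives independently and uniformly. From the last $q$ window entries $a_1,\dots,a_q$, starting with $z_0=0$ and $c_0=1$, compute

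$$z_\ell=z_{\ell-1}+\big(1-\langle a_\ell,z_{\ell-1}\rangle\big)a_\ell,\qquad c_\ell=c_{\ell-1}\,\chi(\langle a_\ell,z_{\ell-1}\rangle),\qquad D=\frac1{2\sqrt q}\sum_{\ell=1}^qB^{\ell-q}c_\ell z_\ell .$$

We have $\langle a_\ell,z_\ell\rangle=1$ and $\|z_\ell\|^2\le\|z_{\ell-1}\|^2+1$. Thus $\|z_\ell\|\le\sqrt q$ for $\ell\le q$, and $\|D\|\le1$. The rule is continuous, isotropic and symmetric.

Fix a profile with $\rho(u)<R$ and central direction $V$. For the analysis, continue the recursion with one more independent sample. Whenever $\lambda=1-\langle a_\ell,z_{\ell-1}\rangle\ge0$, the inequality $\langle a_\ell,V\rangle\ge1$ gives

$$\|z_\ell-V\|^2\le\|z_{\ell-1}-V\|^2-\lambda^2. \tag{8}$$

If $c_{q+1}>0$, all $q+1$ steps have $\lambda>1-\delta$. Then (8) gives $\|V\|^2>(q+1)(1-\delta)^2=R^2$, a contradiction. Hence $c_{q+1}=0$.

Fix $i$, and let $A^+_\ell$ and $A^-_\ell$ be the expectations of the positive and negative parts of $c_\ell\langle u_i,z_\ell\rangle$. Sample $\ell+1$ is objective $i$ with probability $1/m$. In that event $\langle u_i,z_{\ell+1}\rangle=1$, and also $c_{\ell+1}=c_\ell$ if $\langle u_i,z_\ell\rangle\le0$. Consequently

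$$A^+_1\ge\frac1m,\qquad A^-_\ell\le m\sqrt q\,A^+_{\ell+1}\le BA^+_{\ell+1}\quad(\ell\le q),\qquad A^+_{q+1}=0 .$$

The resulting sum telescopes:

$$2\sqrt q\,\langle u_i,\Phi(u)\rangle=\sum_{\ell=1}^qB^{\ell-q}(A^+_\ell-A^-_\ell)\ \ge\ B^{1-q}A^+_1>0 .$$

By Proposition 2.2 the rule attains level $R$. When all entries coincide, $c_1=1$ and $c_2=0$. The speed is therefore $B^{1-q}/(2\sqrt q)=(2\sqrt q)^{-q}m^{1-q}$. ∎

### 3.3 The obstruction for functions bounded from below

The counterexamples so far are linear. On objectives bounded from below, one can satisfy (2) by normalized gradient descent on $f_1$ alone. The next theorem shows that, for a broad class of rules, some fixed objective must be protected in this way.

**Theorem 3.5.** *Let a rule be continuous and isotropic, with $\sigma>0$, and let $R\in(1,\infty]$. Suppose that no objective is protected at level $R$. Then there are $C^\infty$ objectives, equal to $\|x\|^2$ outside a ball, a compact set $K$ and a point $x_1\in K$ with the following properties.*

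1. *On $K$, all gradients are non-null and $\|V_c\|<R$.*
2. *For every admissible sequence $(\alpha_k)$, the run with step-sizes $\epsilon\alpha_k$ remains in $K$ forever with probability tending to 1 as $\epsilon\to0$.*

*All three alternatives in (2) fail on such a run.*

*Proof.* The last assertion follows from the compactness of $K$. It suffices to define the objectives near $K$, since a smooth cutoff joins them to $\|x\|^2$. Scaling the step-sizes by $\epsilon$ scales the almost surely finite quantity $\alpha_1+\mathcal E$ by $\epsilon$. So we need only confine the runs on which this quantity is small.

**Case 1: $\Phi(u)=0$ for some profile with $\rho(u)<R$.** Take $x_1=0$, let $K$ be the closed unit ball, and put $f_i(x)=-\langle u_i,x\rangle$ near $K$. Up to and including a first exit from $K$, the norm $\|x_k\|$ is at most $2w\alpha_1$ plus $\mathcal E$ times the number of states. No exit occurs when this bound is below 1.

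**Case 2: $\Phi(u)\ne0$ whenever $\rho(u)<R$.** We construct an attracting periodic orbit of the mean flow. All objectives rise by the same amount over its first arc and fall together along its second arc.

Let $\mathcal U$ be the open set of $m\times n$ Jacobians with non-null rows whose profile has $\rho<R$. Write $\Phi(J)$ for the mean direction at that profile. Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector and put $J_0=-\mathbf 1e_1^T$. Isotropy gives $\Phi(v,\dots,v)=\sigma v$, so $\Phi(J_0)=\sigma e_1$. Let $\mathcal W$ be the connected component containing $J_0$ of the open set

$$\{J\in\mathcal U:\ \Phi(J)\text{ makes an angle below }45^\circ\text{ with }e_1\}.$$

*Step 1: raising one objective.* For each $i$ there is a profile $u$ with $\rho(u)<R$ and $\langle u_i,\Phi(u)\rangle<0$. Rotate it so that its central direction is a positive multiple of $e_1$. Sliding each entry along the shortest great-circle arc from $e_1$ gives a path $u(s)$ from $(e_1,\dots,e_1)$ to $u$. By (3), $\rho<R$ along this path.

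Since $\Phi(u(s))\ne0$, path lifting for $SO(n)\to S^{n-1}$ provides continuous rotations $Q(s)$, with $Q(0)=I$, that take $\Phi(u(s))$ to a positive multiple of $e_1$. The rotated path gives Jacobians in $\mathcal W$. It ends at a matrix $J^{(i)}$ for which the $i$-th entry of

$$r_i=J^{(i)}\Phi(J^{(i)})\in\mathbb R^m$$

is positive.

Multiplying rows by positive numbers preserves both $\Phi$ and $\mathcal W$. We may thus bring $r_i$ arbitrarily close to the $i$-th coordinate vector. We do so until $r_1,\dots,r_m$ form a basis in which $\mathbf 1$ has positive coordinates.

*Step 2: the rising arc.* Choose a basis of $\mathbb R^n$ whose vectors make angles below $45^\circ$ with $e_1$. Each of these vectors $\nu$ satisfies $\langle\nu,\Phi(J)\rangle>0$ on $\mathcal W$. The matrices $b\nu^T$, with $b\in\mathbb R^m$, span $\mathbb R^{m\times n}$. As $\mathcal W$ is open and connected, it contains a closed polygon $J_0,J_1,\dots,J_N=J_0$ that has every $J^{(i)}$ as a vertex and has edges of the form $J_l-J_{l-1}=b_l\nu_l^T$.

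Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,1]$, $0\le\psi'\le1$ everywhere, and $\psi'=1$ on $[2,\infty)$. Starting from $p_0=0$ and $y_0=0$, define successively

$$F_l(x)=y_{l-1}+J_{l-1}(x-p_{l-1})+b_l\,\psi(s),\qquad s=\langle\nu_l,x-p_{l-1}\rangle .$$

The Jacobian of $F_l$ lies on the $l$-th edge and depends only on $s$. Under the mean flow of $F_l$, the variable $s$ obeys a scalar autonomous equation whose right side is continuous and bounded below by a positive constant. Solutions are therefore unique, and all trajectories are translates of one curve.

Follow the trajectory from $p_{l-1}$ until $s=3$, and then for an additional time $\tau_l\ge0$. Call its endpoint $p_l$, and put $y_l=F_l(p_l)$. Near $p_l$, the maps $F_l$ and $F_{l+1}$ are the same affine map. The first coordinate increases strictly along the concatenated arc, so the arc is simple. Moreover,

$$y_N=\bar y+\sum_l\tau_lJ_l\Phi(J_l),$$

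where $\bar y$ does not depend on the waiting times $\tau_l$. For large $\Lambda>0$, the vector $\Lambda\mathbf 1-\bar y$ has positive coordinates in the basis $r_1,\dots,r_m$. By waiting only at the vertices $J^{(i)}$, we arrange that $y_N=\Lambda\mathbf 1$.

Trajectories are straight near every $p_l$ and are translates of each other in between. Hence the transit map between the hyperplanes normal to $e_1$ at $p_0$ and at $p_N$ is affine near $p_0$. Let $C\ge1$ bound its Lipschitz constant.

*Step 3: the falling arc.* Join $p_N$ to $p_0$ by a smooth arc, straight with tangent $e_1$ near both ends, that completes a simple closed curve $\Gamma$. This is possible for $n\ge2$ because the first arc is a compact graph over the first axis.

In a thin tube around the new arc, let $s(x)$ be the arclength parameter of the nearest point and let $d(x)$ be the distance to it. At the ends, use the straight continuation of the arc. The functions $s$ and $d^2$ are smooth and have orthogonal gradients, and $\|\nabla s\|\to1$ as $d\to0$. Set every objective equal to

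$$g(x)=G(s)+\tfrac12h(s)d^2 .$$

Here $G$ is smooth and falls from $\Lambda$ to $0$, with $G'<0$ throughout and $G'=-1$ near the ends. The function $h\ge0$ is smooth and vanishes near the ends.

This definition agrees with $F_N$ near $p_N$ and with $F_1$ near $p_0$. Thin neighborhoods of different pieces of $\Gamma$ meet only near their common endpoints. We thus obtain a smooth map $F$ near $\Gamma$ whose Jacobian lies in $\mathcal U$.

Around the falling arc, the mean flow is $\dot x=-\sigma\nabla g/\|\nabla g\|$, and the arc itself is a trajectory. For fixed $h$, nearby trajectories in a sufficiently thin tube have increasing $s$ and satisfy

$$\frac{\mathrm d\log d}{\mathrm ds}=-\frac{h}{|G'+\frac12h'd^2|\,\|\nabla s\|^2}\le-\frac{h}{2\max|G'|}.$$

Choose $\int h$ so large that passage along this arc multiplies $d$ by at most $1/(2C)$.

*Step 4: confinement.* The return map near $p_0$ now at least halves the distance to $p_0$. Solutions near $\Gamma$ are unique, depend continuously on their starting points, and have bounded return times. Hence $\Gamma$ is uniformly asymptotically stable, and the hypotheses of Lemma 2.1(2) hold for suitable $r$, $r_0$ and $T$. Taking $x_1=p_0$ completes the proof. ∎

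**Corollary 3.6.** *Let a rule with window $w$ be continuous and isotropic, with $\sigma>0$.*

1. *If it attains level $\infty$ on all smooth coercive problems, then it protects at least one and at most $w+1$ objectives at that level.*
2. *If it is symmetric, then the impossibility statements and the upper bound on speed in Theorems 3.2 and 3.4 hold even when only smooth coercive problems are considered.*

*Proof.* By Theorem 3.5, a rule that attains a level on these problems protects a non-empty set $I$ of objectives at that level. For part 1, give each objective outside $I$ the vector of one fixed member of $I$. Lemma 3.1, applied to the resulting map of $|I|$ entries, yields $|I|\le w+1$. For part 2, symmetry forces $I$ to contain every objective, so Lemmas 3.1 and 3.3 apply. ∎

As an example, truncate the method of [15] to its last $w$ gradients, with cyclic or uniform sampling, and let $m>4w$. This rule is isotropic and has speed 1. It is continuous because its direction is that of the least-norm point in the convex hull of the window.

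Give one objective the vector $z$ and all the others the vector $v$, where $\langle z,v\rangle=-1/3$. Then $\rho=\sqrt3$. At most a fraction $w/m$ of the windows contain $z$, so

$$\langle z,\Phi\rangle\le\frac wm-\frac13\Big(1-\frac wm\Big)<0 .$$

By Theorem 3.5, the truncated method can be trapped in a region where $\|V_c\|<2$, already for coercive objectives in the plane.

### 3.4 Global guarantees with one accumulated vector

The preceding bounds concern the age of the information that a method retains. A single vector that is allowed to persist escapes them. The following method applies the relaxation step of [1].

> **Algorithm 2: Incremental descent with one accumulated vector**
>
> Initialize $x$, $z=0$ and $c=0$. For $t$ cycling through $1,\dots,m$, stop if $\nabla f_t(x)=0$. Otherwise put $a=u_t(x)$ and execute the first applicable line:
> 1. If $c<m$ and $\langle a,z\rangle<1/2$, set $z\leftarrow z+(1-\langle a,z\rangle)a$ and $c\leftarrow0$.
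> 2. If $c<m$, set $c\leftarrow c+1$.
> 3. If $\langle a,z\rangle\ge1/4$, set $x\leftarrow x+\alpha z/\|z\|$, where $\alpha$ is the next unused step-size.
> 4. Set $z\leftarrow0$ and $c\leftarrow0$.

**Proposition 3.7.** *For positive, vanishing, non-summable step-sizes, Algorithm 2 stops at a null gradient or satisfies (2) with $R=\infty$.*

*Proof.* Call a maximal stretch of lines 1 and 2 a *search*. During a search, $x$ is fixed. If $\|V_c(x)\|<\infty$, inequality (8) shows that the search ends after at most $4\|V_c(x)\|^2$ corrections, with $\|z\|\le2\|V_c(x)\|$. Every completed search is followed by a move.

Suppose that the run is infinite and that (i) and (ii) fail. Then all searches end, there are infinitely many moves, and $\|z\|\le Z$ for some constant $Z$. Eventually all gradients have norm at least some $\gamma>0$.

At each move, the last $m$ readings cover all objectives and satisfy $\langle a,z\rangle\ge1/4$ with the current $z$. They were taken within $m$ moves of the current point. Since the steps vanish, $\langle u_i(x),z\rangle\ge1/8$ for all $i$ at every late move. Such a move decreases every objective by at least $\gamma\alpha/(8Z)-L\alpha^2/2$. Summing gives (iii). ∎

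## 4 Discussions

Among scale-free window rules, the table of $m$ gradients in [15] is optimal for odd $m$ and is one entry too long for even $m$. A window of fixed length can guarantee proximity to criticality only up to $\|V_c\|=\sqrt{w+1}$ when the number of objectives and the dimension are large. Even below that threshold, protecting a lone dissenter slows the rule by a power of $m$. Algorithm 2 shows that a table of gradients can nevertheless be avoided, provided that old gradients are summarized instead of forgotten.

The lower bounds do not cover rules that use function values, gradient lengths, the position $x_k$, an unbounded clock, or a schedule that adapts to the problem. In particular, they do not concern the line-search method in Section 3.2 of [15].

**Future work.** Our proof of the exact threshold needs $m$ exponential in $w$, while $m>72w^3$ determines it within a factor of two. We do not know the best attainable level for smaller $m$, or what happens at $R^2=w+1$. The periodic orbit in Theorem 3.5 is built without regard to convexity. It would be interesting to know whether convex objectives allow a symmetric window rule to succeed without protecting any objective.

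## A Proof of Auxiliary Lemma 2.1

**Part 1.** Let $\Pi$ be the transition matrix of the schedule, and fix $\omega$. Since the chain is finite and irreducible, the Poisson equation $h-\Pi h=\mathbf 1[\,\cdot=\omega]-\pi_\omega$ has a solution. Thus

$$\mathbf 1[\omega_k=\omega]-\pi_\omega=\big[h(\omega_{k+1})-\Pi h(\omega_k)\big]+\big[h(\omega_k)-h(\omega_{k+1})\big].$$

The first bracket is a bounded martingale difference. Its series with weights $\alpha_k$ converges almost surely because $\sum\alpha_k^2<\infty$. For the second bracket, summation by parts and the monotonicity of the step-sizes bound every weighted partial sum starting at $k$ by $2\alpha_k\max|h|$. That series therefore converges too.

**Part 2.** By induction, it suffices to prove the following claim for small $\delta$. Let $x_k$ be within $r_0$ of $\Gamma$, and let $l$ be the first index with $\alpha_k+\dots+\alpha_{l-1}\ge T$. Then $x_k,\dots,x_l$ lie in $K$, and $x_l$ is within $r_0$ of $\Gamma$.

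Suppose that the claim fails for a sequence of runs with $\delta\to0$. In each run, join the iterates from $x_k$ onward by segments, giving step $j$ the duration $\alpha_j$. Freeze the curve at $x_l$ or at the first iterate outside $K$, whichever comes first. These curves are 1-Lipschitz. Along a subsequence, the freezing times converge to some $T'\le T$, and the curves converge uniformly to a curve $x(\cdot)$ in $K$.

Consider an interval $[s,s']\subseteq[0,T']$. Every window entry was evaluated within $w\delta$ of the iterate at which it is used. The only exceptions are the initial entries, which affect the displacement by at most $2w\delta$. Since $\mathcal E\le\delta$, the time spent in state $\omega$ during the interval tends to $\pi_\omega(s'-s)$. Continuity of the rule and compactness of $K$ then give

$$x(s')-x(s)=(s'-s)\big(\Phi(u(x(s)))+o(1)\big),$$

uniformly as $s'-s\to0$.

Hence $x(\cdot)$ solves the mean flow on $[0,T']$ and stays within $r$ of $\Gamma$. So the late curves in the subsequence were not frozen by leaving $K$, and $T'=T$. Their endpoints $x_l$ converge to $x(T)$, which is within $r_0/2$ of $\Gamma$. This contradicts the failure of the claim. ∎
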